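# A short consistency proof for estimated extreme bivariate quantile regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme quantile region of two positive risks is the set where their joint density is below a level, chosen so that the set has probability $p=O(1/n)$, with $n$ the sample size. Einmahl and de Haan (2009) proposed an estimator of this region and showed that the probability content of the estimation error, divided by $p$, tends to zero in probability. They assume heavy-tailed margins with a second order condition, an eventually decreasing density that converges after rescaling, a spectral density bounded away from zero, and rate conditions on $p$, the bandwidth and the preliminary estimators. We give a short, self-contained proof for the same estimator under the same assumptions. One application of Scheffé's lemma handles both the true and the estimated region, and one inequality controls the estimator near the axes for all positive extreme-value indices.

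*Running title.* Consistency of extreme quantile regions.

*JEL codes.* C13, C14.

*AMS subject classifications.* Primary 62G32, 62G05; secondary 60G70.

*Key words and phrases.* Level set, multivariate extremes, Scheffé's lemma, spectral density, total variation.

## 1 Introduction

Points in the plane can be ranked by the value of a probability density, and this ranking yields a notion of bivariate quantile. Consider two positive risks $(X,Y)$ with law $P$, distribution function $F$ and density $f$ on $E=(0,\infty)^2$. Their quantile region of probability $p$ is

$$Q=\{z\in E: f(z)\le\beta\},\qquad\text{with $\beta$ such that } PQ=p.$$

Given $n$ independent observations $(X_i,Y_i)$ and $p=p_n=O(1/n)$, the expected number of observations in $Q=Q_n$ stays bounded. An estimator therefore has to extrapolate.

Einmahl and de Haan (2009), henceforth EdH, construct such an estimator $\widehat Q_n$ for heavy-tailed risks with an eventually decreasing density. Under the regularity and rate conditions listed in Section 2, they prove that $P(\widehat Q_n\triangle Q_n)/p\to0$ in probability, where $\triangle$ is the symmetric difference. Their proof takes ten lemmas and three propositions. It removes thin cones along the axes, squeezes what remains of each region between inner and outer approximations, and then shows separately that the removed pieces are negligible.

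None of this cutting and squeezing is needed. After rescaling, $P$ converges in total variation outside any square at the origin, right up to the axes. So it is enough to check two things about a rescaled region: that it stays away from the origin, and that its indicator converges at almost every point. Both checks are short, for $Q_n$ as well as for $\widehat Q_n$.

Section 2 states the theorem and compares the argument with earlier work. Section 3 shows by example what happens near the axes. Section 4 contains the complete proof.

## 2 Main Results

The model and the estimator are those of EdH. A point $z=(x,y)\in E$ has polar coordinates $(r,\theta)$. Inequalities between points are coordinatewise, and monotonicity is meant in the weak sense. Let $F_1,F_2$ be the margins of $F$, and put

$$U_j(t)=F_j^{-1}(1-1/t),\qquad T_t(x,y)=\big(U_1(t)x^{\gamma_1},\,U_2(t)y^{\gamma_2}\big).$$

The first assumption is that $F$ lies in a max-domain of attraction with extreme-value indices $\gamma_1,\gamma_2>0$. That is, on $(0,\infty]^2\setminus\{(\infty,\infty)\}$,

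$$\lim_{t\to\infty}t\big(1-F(T_t(x,y))\big)=\nu\big(\{(u,v):u>x\text{ or }v>y\}\big)<\infty. \tag{1}$$

The exponent measure $\nu$ satisfies $\nu(\lambda B)=\nu(B)/\lambda$ for $\lambda>0$, and the limit equals $1/x$ at $(x,\infty)$ and at $(\infty,x)$. Next, $\nu$ is assumed to be given by a density $g$ on $E$ such that, for all $z\in E$, as $t\to\infty$,

$$q_t(z):=tU_1(t)U_2(t)f(T_t z)\to q(z):=\frac{x^{1-\gamma_1}y^{1-\gamma_2}}{\gamma_1\gamma_2}\,g(z). \tag{2}$$

The shape assumption is that, for some $M>0$,

$$f\text{ decreases in each coordinate outside }(0,M]^2,\qquad m:=\inf_{(0,M]^2}f>0. \tag{3}$$

Finally, for $j=1,2$ there are $\rho_j<0$ and a function $A_j$, tending to zero and eventually of constant sign, with

$$\lim_{t\to\infty}\frac{U_j(tx)/U_j(t)-x^{\gamma_j}}{A_j(t)}=x^{\gamma_j}\,\frac{x^{\rho_j}-1}{\rho_j},\qquad x>0. \tag{4}$$

The spectral measure is the finite measure $\Psi(B)=\nu(\{r>1,\ \theta\in B\})$ on $[0,\pi/2]$. Its density is $\psi(\theta)=g(\cos\theta,\sin\theta)$. Put $\kappa=\gamma_1+\gamma_2+1$ and

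$$R(\theta)=q(\cos\theta,\sin\theta)^{1/\kappa}=\Big(\frac{\psi(\theta)}{\gamma_1\gamma_2}\cos^{1-\gamma_1}\theta\,\sin^{1-\gamma_2}\theta\Big)^{1/\kappa}.$$

By homogeneity (Lemma 1 below), the set $S=\{z\in E:q(z)\le1\}$ satisfies

$$S=\{r\ge R(\theta)\},\qquad \nu(S)=\int_0^{\pi/2}\frac{\psi(\theta)}{R(\theta)}\,d\theta. \tag{5}$$

To define the estimator, take positive integers $k=k_n$ with

$$k\to\infty,\qquad k/n\to0. \tag{6}$$

Let $\widehat U_1(n/k)=X_{n-k:n}$ and $\widehat U_2(n/k)=Y_{n-k:n}$ be the marginal order statistics. Let $\widehat\gamma_j$ estimate $\gamma_j$, and let $\widehat\Psi$ be a random finite measure on $[0,\pi/2]$ that estimates $\Psi$. Such measures are identified with their distribution functions. Let $K$ be a symmetric probability density of bounded variation that vanishes outside $(-1,1)$, and let $h=h_n>0$. With $\widehat\kappa=\widehat\gamma_1+\widehat\gamma_2+1$, define

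$$\widehat\psi(\theta)=\int\frac1hK\Big(\frac{s-\theta}h\Big)\,d\widehat\Psi(s),$$

$$\widehat R(\theta)=\Big(\frac{\widehat\psi(\theta)}{\widehat\gamma_1\widehat\gamma_2}\cos^{1-\widehat\gamma_1}\big(\theta\wedge(\pi/2-h)\big)\,\sin^{1-\widehat\gamma_2}(\theta\vee h)\Big)^{1/\widehat\kappa},$$

$$\widehat S=\{z\in E:r\ge\widehat R(\theta)\},\qquad\widehat{\nu(S)}=\int_0^{\pi/2}\frac{\widehat\psi(\theta)}{\widehat R(\theta)}\,d\theta.$$

The estimated quantile region is

$$\widehat Q_n=\big\{(\widehat b_1x^{\widehat\gamma_1},\widehat b_2y^{\widehat\gamma_2}):(x,y)\in\widehat S\big\},\qquad \widehat b_j=\widehat U_j\Big(\frac nk\Big)\Big(\frac{k\,\widehat{\nu(S)}}{np}\Big)^{\widehat\gamma_j}.$$

**Theorem** (Einmahl and de Haan, 2009) *Suppose that (1)–(4) and (6) hold and that $\inf_{(0,\pi/2)}\psi>0$. Suppose that $\sqrt k(\widehat\gamma_j-\gamma_j)=O_{\mathbb P}(1)$ for $j=1,2$, and that $\sqrt k(\widehat\Psi-\Psi)$ has a limit in distribution in $D[0,\pi/2]$ with continuous paths. If*

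$$p=O(1/n),\qquad \frac{\log np}{\sqrt k}\to0,\qquad h\to0,\qquad\liminf_{n\to\infty}h\sqrt k>0,$$

*then*

$$\frac{P(\widehat Q_n\triangle Q_n)}{p}\xrightarrow{\mathbb P}0,\qquad n\to\infty.$$

**Remark 1** The proof uses $p=O(1/n)$ only through $p\to0$. It uses (4) only through the convergence of $U_j(t)/t^{\gamma_j}$ to a positive, finite limit. The theorem therefore holds under these two weaker conditions, which are of the form used by Cai, Einmahl and de Haan (2011).

**Remark 2** Several ideas below come from EdH:

- the scale $t=\nu(S)/p$;
- the use of nested level sets to avoid computing $\beta$;
- the bound on the kernel error by the oscillation of $\widehat\Psi-\Psi$;
- the observation that monotonicity of $q$ keeps $\widehat R$ away from zero.

The simplification has two sources. First, Lemma 2 below removes the need for their set inclusions (Lemmas 2–4 and 8), their cone estimates (Lemmas 5 and 10), their comparison of truncated regions (Lemma 9), and the accompanying iterated limits. Second, inequality (10) replaces the four cases of their Lemma 6. No result of EdH is used, and neither uniform convergence of $q_t$ nor a Skorohod construction is required.

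These comparisons refer to the 2009 text. The journal version is Einmahl, de Haan and Krajina (2013), whose proofs we have not seen.

**Remark 3** Cai, Einmahl and de Haan (2011) prove an analogous theorem in $\mathbb R^d$. They too obtain convergence on arbitrary Borel sets away from the origin and keep the level sets away from the origin (their Lemmas 1 and 2), and then proceed by inner and outer approximation. They assume a single tail index and uniform convergence of the density on the whole sphere. This excludes $\gamma_1\ne\gamma_2$ and unbounded $\psi$, so their result does not contain the present theorem. Using Scheffé's lemma to obtain convergence in total variation is familiar in extreme value theory; see, for example, Falk, Padoan and Rizzelli (2019) and Padoan and Rizzelli (2023).

## 3 Illustration

The two examples of EdH show which difficulty the proof must overcome. They are not needed for Section 4.

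For the Cauchy density $f(x,y)=(2/\pi)(1+x^2+y^2)^{-3/2}$ we have $\gamma_1=\gamma_2=1$ and $q(z)=r^{-3}$. Thus $\psi=R=1$, and nothing singular happens at the axes.

For $f(x,y)$ proportional to $1/(1+x^3+y^4)$ we have $\gamma_1=4/5$, $\gamma_2=3/5$, and $q(x,y)=1/(a_1x^{12/5}+a_2y^{12/5})$ with constants $a_1,a_2>0$. Now $\psi(\theta)$ grows like $\theta^{-2/5}$ as $\theta\downarrow0$, so $\widehat\psi$ cannot be uniformly consistent. Moreover, for $\theta\le h$ the sine factor in $\widehat R^{\widehat\kappa}$ is of order $h^{2/5}$. To keep $\widehat S$ away from the origin, $\widehat\psi$ must therefore be at least of order $h^{-2/5}$ there. Inequalities (9) and (10) supply exactly this.

## 4 Proofs

The assumptions of the theorem hold throughout. The first lemma contains two standard facts, proved here for completeness.

**Lemma 1** (i) *The function $q$ is positive, continuous and decreasing in each coordinate, and $q(\lambda z)=\lambda^{-\kappa}q(z)$ for all $\lambda>0$ and $z\in E$.*

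(ii) *For $j=1,2$, the ratio $U_j(t)/t^{\gamma_j}$ has a limit in $(0,\infty)$ as $t\to\infty$.*

**Proof** (i) Since $U_j(t)\to\infty$, monotonicity follows from (2) and (3). For each $\lambda$, the scaling property of $\nu$ gives $g(\lambda w)=\lambda^{-3}g(w)$, and so $q(\lambda w)=\lambda^{-\kappa}q(w)$, for almost every $w$. Given $z$ and $\lambda>1$, pick such a $w$ with $w<z<\lambda w$. The rectangle between $w$ and $\lambda w$ is a neighbourhood of $z$ on which $q$ varies by at most a factor $\lambda^\kappa$. Hence $q$ is continuous, and the scaling identity holds everywhere. Positivity now follows from $\psi>0$.

(ii) Drop the index $j$, and put $\ell(t)=\log(U(t)/t^\gamma)$ and $D(t)=\ell(2t)-\ell(t)$. By (4), $\ell(tx)-\ell(t)\sim A(t)(x^\rho-1)/\rho$ for $x>1$. Taking $x=2$ and $x=4$ gives $D(t)\to0$ and $D(2t)/D(t)\to2^\rho<1$, so $\sum_{i\ge0}|D(2^it)|\to0$. Also $\ell(tx)-\ell(t)\to0$ uniformly in $x\in[1,2]$, because $U$ is monotone. Together these give $\sup_{s\ge t}|\ell(s)-\ell(t)|\to0$, so $\ell$ has a finite limit. □

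By (i), $q(z)=(R(\theta)/r)^\kappa$ and $d\nu=r^{-2}\psi(\theta)\,dr\,d\theta$. This proves (5) and shows that the curve $\{q=1\}$ is $\nu$-null. Monotonicity gives

$$R(\theta)^\kappa\ge q(1,1)>0. \tag{7}$$

So $S$ is bounded away from the origin, and $0<\nu(S)<\infty$. From now on let

$$t=t_n=\nu(S)/p\to\infty,\qquad\nu_n(B)=tP(T_tB),\qquad E_\varepsilon=E\setminus(0,\varepsilon]^2.$$

**Lemma 2** *Let $B_n\subset E$ be Borel sets such that*

(a) *for some $\varepsilon>0$, $B_n\subset E_\varepsilon$ for all large $n$;*

(b) *$1_{B_n}(z)\to1_S(z)$ whenever $q(z)\ne1$.*

*Then $\nu_n(B_n\triangle S)\to0$ and $\nu_n(B_n)\to\nu(S)$. The same holds along subsequences.*

**Proof** Decrease $\varepsilon$ so that also $S\subset E_\varepsilon$. The measure $\nu_n$ has density $g_n(z)=\gamma_1\gamma_2x^{\gamma_1-1}y^{\gamma_2-1}q_t(z)$. By (2), $g_n\to g$ pointwise, and by (1), $\int_{E_\varepsilon}g_n\to\int_{E_\varepsilon}g<\infty$. For nonnegative functions these two properties imply $\int_{E_\varepsilon}|g_n-g|\to0$ (Scheffé, 1947). For large $n$, both $\nu_n(B_n\triangle S)$ and $|\nu_n(B_n)-\nu(S)|$ are at most

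$$\int_{E_\varepsilon}|g_n-g|+\int_{E_\varepsilon}|1_{B_n}-1_S|\,g.$$

The last integral tends to zero by (b) and dominated convergence. □

We apply this first to the true region.

**Proposition 1** *As $n\to\infty$, $\nu_n\big((T_t^{-1}Q_n)\triangle S\big)\to0$.*

**Proof** The sets $B_n=\{q_t\le1\}$ satisfy (b), by (2). For (a), choose $\varepsilon$ with $q(\varepsilon,\varepsilon)=\varepsilon^{-\kappa}q(1,1)>1$. By (3), $f(w)\ge m\wedge f(w')$ whenever $w\le w'$. Hence

$$\inf_{(0,\varepsilon]^2}q_t\ \ge\ \big(m\,tU_1(t)U_2(t)\big)\wedge q_t(\varepsilon,\varepsilon)\ \to\ q(\varepsilon,\varepsilon)>1,$$

and Lemma 2 applies to $B_n$. The set $T_t^{-1}Q_n$ is also a lower level set of $q_t$, so it contains $B_n$ or is contained in it. Its $\nu_n$-measure is $tp=\nu(S)$. Therefore

$$\nu_n\big((T_t^{-1}Q_n)\triangle S\big)\le|\nu(S)-\nu_n(B_n)|+\nu_n(B_n\triangle S)\to0.\qquad\square$$

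For the estimated region, we collect all sampling errors in one variable. Let $d_n=kt/n$, and let $\omega_n$ be the supremum of $|(\widehat\Psi-\Psi)(I)|$ over all intervals $I\subset(0,\pi/2]$ of length at most $2h$. Put

$$\Delta_n=\widehat\Psi(\{0\})+\frac{\omega_n}h+\sum_{j=1}^2\left(|\widehat\gamma_j-\gamma_j|\big(|\log h|+|\log d_n|\big)+\Big|\frac{\widehat U_j(n/k)}{U_j(n/k)}-1\Big|\right).$$

**Lemma 3** *As $n\to\infty$, $\Delta_n\xrightarrow{\mathbb P}0$.*

**Proof** Write $\alpha_n=\sqrt k(\widehat\Psi-\Psi)$. Then $\widehat\Psi(\{0\})=\alpha_n(0)/\sqrt k\xrightarrow{\mathbb P}0$. Since $\alpha_n$ has a continuous limit and $h\to0$,

$$\sqrt k\,\omega_n\le\sup_{|s-s'|\le3h}|\alpha_n(s)-\alpha_n(s')|\xrightarrow{\mathbb P}0.$$

As $1/h=O(\sqrt k)$, this gives $\omega_n/h\xrightarrow{\mathbb P}0$.

Both $|\log h|=O(\log k)$ and $|\log d_n|\le\log k+|\log np|+O(1)$ are $o(\sqrt k)$. This handles the terms with $\widehat\gamma_j$.

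Finally, by (1) the number of $X_i$ above $U_1(n/k)x^{\gamma_1}$ is binomial with mean asymptotic to $k/x$. By Chebyshev's inequality, the probability that this number exceeds $k$ tends to 1 if $x<1$ and to 0 if $x>1$. Thus $X_{n-k:n}/U_1(n/k)\xrightarrow{\mathbb P}1$, and likewise for the second margin. □

The next two statements are deterministic. In them we **fix an outcome and a subsequence along which $\Delta_n\to0$**, and take all limits along that subsequence. In particular $\widehat\gamma_j\to\gamma_j$.

**Lemma 4** *We have $\widehat R\to R$ locally uniformly on $(0,\pi/2)$. There is a $c_0>0$ such that $\widehat R\ge c_0$ on $(0,\pi/2)$ for all large $n$. Moreover, $\widehat{\nu(S)}\to\nu(S)$.*

**Proof** Set $\psi=0$ outside $(0,\pi/2)$, let $\psi_n(\theta)=\int_{-1}^1\psi(\theta+hu)K(u)\,du$, and write

$$\widehat\psi(\theta)=\psi_n(\theta)+\frac{\widehat\Psi(\{0\})}hK\Big(\frac\theta h\Big)+\frac1h\int_{(0,\pi/2]}K\Big(\frac{s-\theta}h\Big)\,d(\widehat\Psi-\Psi)(s). \tag{8}$$

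Since $\psi$ is integrable and continuous on $(0,\pi/2)$, the first term tends to $\psi$ in $L^1$ and locally uniformly on that interval. The second term is nonnegative, vanishes for $\theta\ge h$, and has integral at most $\Delta_n$. For the third, write $K$ on $[-1,1]$ as a difference of two increasing functions with values in some $[0,V]$. Their upper level sets are intervals, so integrating over the levels bounds this term in absolute value by $2V\omega_n/h\to0$, uniformly in $\theta$.

It follows that $\widehat\psi\to\psi$ in $L^1(0,\pi/2)$ and locally uniformly, which gives the first assertion. For small $h$, the symmetry of $K$ gives $\psi_n\ge\frac12\inf_{(0,\pi/2)}\psi>0$ on $(0,\pi/2)$. So (8) also shows that, for large $n$,

$$\widehat\psi\ge\psi_n/2\quad\text{on }(0,\pi/2). \tag{9}$$

For the lower bound, it suffices by symmetry to treat $0<\theta\le\pi/4$, and we may assume $h\le\pi/12$. Below, $c_1,c_2$ are positive constants that do not depend on $n$ or $\theta$. By (7) and the definition of $R$, we have $\psi(s)\ge c_1s^{\gamma_2-1}$ on $(0,\pi/3]$. Put $\tau=\theta\vee h$. For $0<u<1$ we have $u\tau\le\theta+hu\le2\tau$, so

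$$\psi_n(\theta)\ \ge\ c_1\int_0^1\frac{(\theta+hu)^{\gamma_2}}{\theta+hu}K(u)\,du\ \ge\ \frac{c_1}2\,\tau^{\gamma_2-1}\int_0^1u^{\gamma_2}K(u)\,du. \tag{10}$$

The last integral is positive. Both $\cos\theta$ and $(\sin\tau)/\tau$ lie in $[1/2,1]$, and $h\le\tau\le1$. Hence (9) and (10) give, for large $n$,

$$\widehat R(\theta)^{\widehat\kappa}\ \ge\ c_2\,\tau^{\gamma_2-\widehat\gamma_2}\ \ge\ c_2\,h^{|\widehat\gamma_2-\gamma_2|}\ \ge\ c_2\,e^{-\Delta_n}.$$

This proves the second assertion. Finally,

$$\big|\widehat{\nu(S)}-\nu(S)\big|\le\frac1{c_0}\int_0^{\pi/2}|\widehat\psi-\psi|+\int_0^{\pi/2}\Big|\frac1{\widehat R}-\frac1R\Big|\,\psi\ \to\ 0,$$

by $L^1$ convergence and dominated convergence. □

**Proposition 2** *Along the fixed subsequence, $\nu_n\big((T_t^{-1}\widehat Q_n)\triangle S\big)\to0$.*

**Proof** By Lemma 1(ii), Lemma 4 and $\Delta_n\to0$, each factor in

$$\frac{\widehat b_j}{U_j(t)}=\frac{\widehat U_j(n/k)}{U_j(n/k)}\cdot\frac{U_j(n/k)/(n/k)^{\gamma_j}}{U_j(t)/t^{\gamma_j}}\cdot d_n^{\,\widehat\gamma_j-\gamma_j}\cdot\Big(\frac{\widehat{\nu(S)}}{\nu(S)}\Big)^{\widehat\gamma_j}$$

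tends to 1. Therefore the coordinatewise increasing maps

$$\Phi_n(x,y)=\left(\Big(\frac{U_1(t)x^{\gamma_1}}{\widehat b_1}\Big)^{1/\widehat\gamma_1},\ \Big(\frac{U_2(t)y^{\gamma_2}}{\widehat b_2}\Big)^{1/\widehat\gamma_2}\right)$$

satisfy $\Phi_n(z)\to z$ for every $z\in E$. We check the conditions of Lemma 2 for

$$B_n=T_t^{-1}\widehat Q_n=\{z\in E:\Phi_n(z)\in\widehat S\}.$$

(a) Take $\varepsilon=c_0/2$. For $z\in(0,\varepsilon]^2$ we have $\|\Phi_n(z)\|\le\|\Phi_n(\varepsilon,\varepsilon)\|\to\sqrt2\,\varepsilon<c_0$. Since $\widehat R\ge c_0$, it follows that $B_n\subset E_\varepsilon$ for large $n$.

(b) Let $q(z)\ne1$. The polar coordinates $(r_n,\theta_n)$ of $\Phi_n(z)$ tend to those of $z$, so Lemma 4 gives $r_n-\widehat R(\theta_n)\to r-R(\theta)\ne0$. Hence, for large $n$, $z\in B_n$ if and only if $z\in S$. □

**Proof of the Theorem** Since $T_t$ is a bijection of $E$ and $tp=\nu(S)$,

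$$\frac{P(\widehat Q_n\triangle Q_n)}p\le\frac{\nu_n\big((T_t^{-1}Q_n)\triangle S\big)+\nu_n\big((T_t^{-1}\widehat Q_n)\triangle S\big)}{\nu(S)}.$$

By Lemma 3, every subsequence has a further subsequence along which $\Delta_n\to0$ almost surely. Along it, the right-hand side tends to zero almost surely, by Propositions 1 and 2. Hence the left-hand side tends to zero in probability. □
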